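# Filter Entropy and Sparsity of Oscillatory Patterns in Wavelet Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demanet and Ying showed that $O(N)$ wave atoms approximate a planar pattern $\sin(Ng(x))h(x)$ to fixed accuracy, and predicted that filterbank wavelet packets would do worse. We prove the prediction and find the exact exponent. For every orthogonal filterbank with finite filters, and every smooth phase whose Hessian is invertible almost everywhere, the parabolic tree needs $N^{1+H+o(1)}$ coefficients, where $H>0$ is an explicit entropy of the filters. After a generic quadratic perturbation of the phase, no best-basis search lowers this exponent. For long Daubechies filters no perturbation is needed. Among all trees of $L\times L$ filters, possibly nonseparable and different at every node, the best exponent for generic phases is $1+\Theta(1/L)$. When the filters depend only on the level and the basis is chosen in advance, a filter length of order $\log N$ is necessary and sufficient to recover the wave atom rate.

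**Keywords.** Wavelet Packets, Wave Atoms, Filterbanks, Best Basis, Entropy, Lower Bounds.

## 1 Introduction

Iterating a filterbank along a tree is the classical way to produce oscillatory basis functions. The resulting wavelet packets are orthonormal and compactly supported, and they come with a fast search for a best basis [3]. They also have a known defect: their frequency localization deteriorates as the tree gets deeper [2, 14]. It is much less clear what this defect costs when the packets are used to approximate an image.

The work of Demanet and Ying [7] makes the question precise. They study the patterns

$$f(x)=\sin(Ng(x))\,h(x),\qquad x\in\mathbb R^2, \tag{1}$$

where $g$ and $h$ are real and $C^\infty$, $h\neq0$ is supported in $[0,1]^2$, and $N$ is large. They prove that $O(N)$ *wave atoms* represent $f$ to any fixed accuracy. Wave atoms follow the wavelet packet tree in which the wavelength is the square of the diameter, but they are constructed in the Fourier domain. Section 2.2 of [7] asks whether a filterbank running on the same tree would be as sparse, and predicts, without proof, that it would not.

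In this paper we compute the cost. It is a power of $N$, and the exponent is a single integral of the filters. We then examine the three natural remedies:

- adapting the tree to the image;
- changing the filters from node to node; and
- making the filters longer.

For generic patterns, the first does not change the exponent, and the second does no better than repeating the best single filterbank. The third works, at a rate that we determine.

### 1.1 Libraries of Wavelet Packets

Integrals over $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ are taken with respect to normalized measure, and $\hat w(\theta)=\sum_k w(k)e^{-ik\cdot\theta}$.

A *filterbank of size $L\geq2$* consists of four trigonometric polynomials $m_0,\dots,m_3$, with coefficients supported in $\{0,\dots,L-1\}^2$, such that the matrix $(m_e(\theta+\sigma))_{e,\sigma}$ is unitary for every $\theta$. Here $\sigma$ runs over $\{0,\pi\}^2$. The functions $p_e=|m_e|^2$ then obey

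$$\sum_e p_e(\theta)=1,\qquad \sum_\sigma p_e(\theta+\sigma)=1. \tag{2}$$

A *library of size $L$* assigns such a filterbank $m^v$ to each node $v$ of the quadtree. We identify nodes with words in the letters $0,1,2,3$. The depth of $v$ is $|v|$, and its prefix of length $i$ is $v|i$. The library is *level-dependent* if $m^v$ depends only on $|v|$, and *stationary* if all the $m^v$ are equal. For $|v|=j$, put

$$M_v(\theta)=\prod_{i=0}^{j-1}m^{v|i}_{v_{i+1}}(2^i\theta),\qquad P_v=|M_v|^2,\qquad \hat w_v=2^jM_v. \tag{3}$$

The *atoms* at $v$ are $w_{v,l}=w_v(\cdot-2^jl)$, $l\in\mathbb Z^2$. Note that $w_v$ is supported in $[0,L2^j]^2$, that $\int P_v=4^{-j}$, and that $\sum_{|v|=j}P_v=1$.

Take a finite subtree in which every node has zero or four children. The atoms at its leaves form an orthonormal basis of $\ell^2(\mathbb Z^2)$, because each split is unitary [11, Chapter 8]. These are the *bases of the library*.

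We define the *entropy* of a filterbank as

$$H(m)=-\int_{\mathbb T^2}\sum_e p_e(\theta)\log_4p_e(\theta)\,d\theta\ \in(0,1]. \tag{4}$$

For the separable filterbank built from a 1D orthogonal pair $(\mu_0,\mu_1)$, this is the mean of $\operatorname{ent}(|\mu_0|^2)$, where $\operatorname{ent}$ is the binary entropy function in bits.

### 1.2 Trade-off: Filter Length vs. Sparsity

We sample (1) as $f_N(k)=n^{-1}f(k/n)$, $k\in\mathbb Z^2$, where $n=2^J$ and the ratio $\lambda=N/n$ stays in a fixed compact subset of $(0,\infty)$. Trees have depth at most $J$, the depth at which the translation step equals the size of the image. A basis is *parabolic* if the depths of all its leaves are within a fixed distance of $J/2$.

Call the pattern *curved* if $\det\nabla^2g\ne0$ almost everywhere on $\{h\neq0\}$. We will see that in this case $\|f_N\|^2\to\frac12\|h\|_2^2$. For $0<\epsilon<1$, let $K_\epsilon$ be the least number of elements of a given basis that approximate $f_N$ with error at most $\epsilon\|f_N\|$.

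**Theorem 1.1.** *Fix a curved pattern, $\epsilon\in(0,1)$, and $L$. In a parabolic basis of a library of size $L$ whose entropies lie in $[H_-,H_+]\subset[0,1]$,*

$$N^{1+H_--o(1)}\le K_\epsilon\le N^{1+H_++o(1)},$$

*uniformly over such libraries and bases. In particular, $K_\epsilon=N^{1+H+o(1)}$ for a stationary library of entropy $H$.*

The Haar filter gives the exponent $3-1/\ln2=1.557\ldots$ Corollary 3.2 transfers the theorem to the wavelet packet basis of $L^2(\mathbb R^2)$ that the question in [7] refers to.

Deeper trees have atoms that see the curvature of the pattern, and these can resonate with special phases. To exclude resonances, let

$$\Gamma(x)=(x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2),$$

and write $f_{N,y}$ for the sampled pattern with phase $g+y\cdot\Gamma$, where $y$ is in the unit ball of $\mathbb R^5$. By Fubini's theorem this pattern is curved for almost every $y$, whatever $g$ is.

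**Theorem 1.2.** *(i) Fix $g$, $h$, $L$ and $\eta>0$. There are $C,c>0$ with the following property. For every $N$ and every library of size $L$ whose entropies are at least $H\geq0$, all $y$ outside a set of measure $CN^{-c}$ satisfy*

$$\sum_{w\in S}|\langle f_{N,y},w\rangle|^2\le CN^{-c}$$

*for every set $S$ of at most $N^{1+H-\eta}$ atoms of depth at most $J$.*

*(ii) Suppose that a stationary library of entropy $H$ obeys*

$$\|w_v\|_\infty\le C\,4^{-H|v|}\qquad\text{for all }v. \tag{5}$$

*Then for every curved pattern and every $\epsilon\in(0,1)$, the minimum of $K_\epsilon$ over the bases of the library is $N^{1+H+o(1)}$.*

The set $S$ in (i) may depend on the image, so the statement covers every best-basis algorithm. In Section 4 we verify (5) for all sufficiently long Daubechies filters, and we show by example that (ii) can fail without (5).

It remains to choose the filters. Let $H_L$ be the least entropy of a filterbank of size $L$. It is attained, by compactness.

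**Theorem 1.3.** *There is an absolute constant $C$ such that $\dfrac1{31L}\le H_L\le\dfrac CL$ for all $L\geq2$.*

Thus the best exponent that any library of size $L$ achieves on generic patterns is exactly $1+H_L=1+\Theta(1/L)$. This suggests that $L$ should grow like $\log N$. The constants in Theorem 1.2 depend on $L$, so that claim needs a separate statement.

**Theorem 1.4.** *(i) Let $L=L(N)=o(\log N)$. For each $N$, choose a basis of a level-dependent library of size $L$, independently of $y$. For any $g$ and $h$, the energy of the $N^{1+c/L}$ largest coefficients of $f_{N,y}$ tends to zero in the mean over $|y|\le1$. Here $c>0$ is absolute, so that $N^{c/L}\to\infty$.*

*(ii) There are level-dependent libraries of size at most $\log_2N$, and parabolic bases in them, such that $K_\epsilon=O(N)$ for every curved pattern and every $\epsilon\in(0,1)$.*

### 1.3 Importance

One might hope to improve the construction of [7] by replacing its Fourier windows with short filters. The theorems above show that this cannot be done with a tree of orthogonal filterbanks of bounded size, however they are designed. The loss concerns the bulk of the energy: with $N^{1+H-\eta}$ terms, the relative error tends to one.

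The results also give a criterion for filter design, namely to minimize (4). Daubechies filters, which maximize the number of vanishing moments, have entropy of order $L^{-1/2}$. The filters of Section 3.1 reach the same entropy with a length of order $\sqrt L$.

### 1.4 Organization

Section 2 explains the exponent and proves Theorems 1.1 and 1.2. Section 3 deals with the choice of filters, proves Theorems 1.3 and 1.4, and reviews related work. Section 4 contains examples.

## 2 Oscillatory Patterns in a Filterbank Tree

### 2.1 The Exponent: Heuristics

On a square of side $N^{-1/2}$, the pattern is close to a plane wave with some digital frequency $\theta$. A filterbank sends the fraction $p_e(\theta)$ of its energy to channel $e$, where it becomes a plane wave of frequency $2\theta$. The energy therefore performs a random walk down the tree, and reaches $v$ with probability $P_v(\theta)$.

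Ideal filters would make this walk deterministic. Finite filters have transition bands, and the walk branches whenever $2^i\theta$ falls in one of them. For typical $\theta$ the points $2^i\theta$ are equidistributed, so after $j$ steps the energy should occupy about $4^{jH}$ nodes. At the parabolic depth, $4^j\approx N$. There are $N$ squares, which gives $N\cdot N^H$ coefficients.

Two points need real arguments. When the filters vary with the node, the steps of the walk are dependent even for fixed $\theta$. In addition, levels beyond the parabolic depth mix different squares, and might gather again the energy that has been scattered.

### 2.2 Frequency Leakage

In this section we fix a library of size $L$ with entropies in $[H_-,H_+]$. We use Bernstein's inequality: if $M$ is a trigonometric polynomial of degree at most $D$ in each variable, then $\|\partial_aM\|_p\le D\|M\|_p$ for $a=1,2$ and $1\le p\le\infty$.

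The transfer operators of a filterbank are defined by

$$(T_e\rho)(2\theta)=\sum_\sigma p_e(\theta+\sigma)\rho(\theta+\sigma).$$

Given $\rho$, set $\rho_\emptyset=\rho$ and $\rho_{ve}=T^v_e\rho_v$. By induction on the depth, for bounded $F$,

$$\int\rho(\theta)P_v(\theta)F(2^{|v|}\theta)\,d\theta=4^{-|v|}\int\rho_vF. \tag{6}$$

The first lemma says that the tree forgets the initial density $\rho$, regardless of which filters are placed at the nodes.

**Lemma 2.1.** *Let $\rho$ be a real trigonometric polynomial of degree at most $D$ in each variable, with $D\ge L$. Put*

$$\alpha_i^2=4^{-i}\sum_{|v|=i}\Big\|\rho_v-\int\rho_v\Big\|_2^2.$$

*Then $\sum_{i\ge0}\alpha_i^2\le C_{D,L}\|\rho\|_2^2$.*

*Proof.* The degree of $T_e\rho$ is at most $(D+L)/2\le D$, so every $\rho_v$ has degree at most $D$. Let $\Pi\rho=\frac14\sum_\sigma\rho(\cdot+\sigma)$. By (2) and the formula for a variance,

$$\Delta(\rho):=\|\rho\|_2^2-\frac14\sum_e\|T_e\rho\|_2^2=\frac18\sum_{e,\sigma,\sigma'}\int p_e(\theta+\sigma)p_e(\theta+\sigma')\big(\rho(\theta+\sigma)-\rho(\theta+\sigma')\big)^2d\theta.$$

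This quantity is nonnegative and depends only on $\rho-\Pi\rho$. Each $p_e$ is a nonzero trigonometric polynomial, hence is positive almost everywhere. So $\Delta(\rho)=0$ only if $\rho=\Pi\rho$. The filterbanks of size $L$ form a compact set and $\rho$ ranges over a finite-dimensional space. Therefore

$$\Delta(\rho)\ge c_{D,L}\|\rho-\Pi\rho\|_2^2.$$

Put $\beta_i^2=4^{-i}\sum_{|v|=i}\|\rho_v-\Pi\rho_v\|_2^2$. Telescoping over the levels gives $\sum_i\beta_i^2\le\|\rho\|_2^2/c_{D,L}$.

Now define $U$ by $(U\rho)(2\theta)=\Pi\rho(\theta)$. The $k$-th Fourier coefficient of $U\rho$ is the $2k$-th coefficient of $\rho$. Hence $U$ is a contraction, and $U^d\rho_v$ is constant once $2^d>D$. Moreover,

$$T_e\rho=U\rho+T_e(\rho-\Pi\rho),\qquad \frac14\sum_e\|T_e(\rho-\Pi\rho)\|_2^2\le\|\rho-\Pi\rho\|_2^2.$$

Apply this decomposition at $d$ consecutive levels. Minkowski's inequality yields $\alpha_{i+d}\le\beta_i+\dots+\beta_{i+d-1}$. Since also $\alpha_i\le\|\rho\|_2$ for $i<d$, the lemma follows. □

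**Lemma 2.2.** *Let $Z_j(t)=\sum_{|v|=j}\int P_v^{1+t}$. For every $\eta>0$ there are $t_0,C>0$, depending only on $L$ and $\eta$, such that*

$$Z_j(t_0)\le C\,4^{-t_0j(H_--\eta)},\qquad Z_j(-t_0)\le C\,4^{t_0j(H_++\eta)}.$$

*Proof.* Let $S_r=-\sum_{|v|=r}P_v\log_4P_v$ and $s^v=-\sum_ep_e^v\log_4p_e^v$, so that $0\le S_r\le r$ and $0\le s^v\le1$. The chain rule for entropy reads

$$S_r(\theta)=\sum_{i<r}\sum_{|v|=i}P_v(\theta)\,s^v(2^i\theta). \tag{7}$$

First let $\rho$ be a probability density that is a trigonometric polynomial of degree at most $D$, with $D\geq L$. Then $\|\rho\|_2\le2D+1$. By (6) and (7),

$$\int\rho S_r=\sum_{i<r}4^{-i}\sum_{|v|=i}\int\rho_vs^v.$$

At each level the numbers $4^{-i}\int\rho_v$ are nonnegative and sum to one. Replacing each $\rho_v$ by its mean therefore produces a number in $[rH_-,rH_+]$. By Lemma 2.1, the error is at most $\sum_{i<r}\alpha_i\le C_{D,L}\sqrt r$.

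Next, call a probability density *regular* if $\|\partial_a\rho\|_1\le3L$ for $a=1,2$. For some $D=D(L,\eta)$, every regular density is within $\eta/4$ in $L^1$ of its Fejér mean of degree $D$. We can therefore fix $r=r(L,\eta)$ such that

$$r(H_--\eta/2)\le\int\rho S_r\le r(H_++\eta/2)$$

for all regular $\rho$.

For $0\le P\le1$ and $|t|\le1/4$ we have $|P^{1+t}-P-tP\ln P|\le Ct^2$. Consequently

$$\int\rho\sum_{|v|=r}P_v^{1+t}\le1-t\ln4\int\rho S_r+C4^rt^2.$$

If $t_0=t_0(L,\eta)\leq 1/4$ is small enough, the right side is at most $4^{-t_0r(H_--\eta)}$ at $t=t_0$, and at most $4^{t_0r(H_++\eta)}$ at $t=-t_0$. These bounds apply equally to the library rooted at any node $v$, whose products (3) we denote by $P^v_{v'}$.

Finally, write

$$Z_{j+r}(t)=\sum_{|v|=j}\int R_v\sum_{|v'|=r}(P^v_{v'})^{1+t},\qquad R_v(\theta)=4^{-j}\sum_{2^j\theta'=\theta}P_v(\theta')^{1+t}.$$

With $p=2+2t\in[3/2,5/2]$ we have $\int R_v=\|M_v\|_p^p$. The inequalities of Hölder and Bernstein give

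$$\|\partial_aR_v\|_1\le2^{-j}p\,\|M_v\|_p^{p-1}\|\partial_aM_v\|_p\le3L\int R_v.$$

So each $R_v$ is a multiple of a regular density, and $Z_{j+r}(\pm t_0)/Z_j(\pm t_0)$ obeys the bounds just obtained. Iterate, using $Z_j(\pm t_0)\le4^r$ for $j<r$. □

Given $\eta>0$, define the set of *typical frequencies* of a node by

$$G_v=\big\{\theta:\ 4^{-iH_+}n^{-\eta}\le P_{v|i}(\theta)\le4^{-iH_-}n^{\eta}\ \text{ for all }i\le|v|\big\}. \tag{8}$$

Apply Lemma 2.2 with $\eta/2$, then Markov's inequality, then a union bound over $i$. Whenever $4^j=O(n)$, this gives

$$\sum_{|v|=j}\int_{G_v^c}P_v\le C(j+1)\,n^{-t_0\eta/2}\le Cn^{-c}. \tag{9}$$

### 2.3 The Parabolic Tree: Proof

We begin with two reductions.

First, the sine is a combination of two exponentials. By the triangle inequality, it suffices to bound captured energies and approximation errors for

$$u(k)=n^{-1}h(k/n)\,e^{iNg(k/n)}.$$

Second, call the pattern *strictly curved* if $\det\nabla^2g\ne0$ on all of $\operatorname{supp}h$. A smooth cutoff of $h$ turns a curved pattern into a strictly curved one, at the price of an error in $f_N$ whose norm has arbitrarily small upper limit. In an orthonormal basis, both the best $K$-term error and the norm of the $K$ largest coefficients are 1-Lipschitz functions of the image. So in all statements about curved patterns we may assume strict curvature.

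In that case $\nabla g$ is a local diffeomorphism near a compact neighborhood $X$ of $\operatorname{supp}h$. Hence the image of Lebesgue measure on $X$ under $\lambda\nabla g \bmod 2\pi$ has bounded density.

This also justifies the limit of $\|f_N\|^2$ stated earlier. On a block of $q\times q$ pixels near $x$, the mean of $e^{2iNg(k/n)}$ has modulus $D_q(2\lambda\nabla g(x))+O(q^2/n)$, where $D_q(\theta)=|q^{-2}\sum_{k\in[0,q)^2}e^{ik\cdot\theta}|$. Since $\int D_q\le1/q$, the oscillating part of $\|f_N\|^2$ is $O(1/q)+o(1)$ for every $q$.

Now fix a constant $B\geq1$. Call a node $v$ of depth $j$ *short* if $2^j\le B\sqrt n$ and $w_v$ is supported in $[0,B\sqrt n]^2$. Choose $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on $[0,B]^2$, and put

$$u_l(k)=\chi(k/\sqrt n)\,u(k+2^jl),\qquad x_l=2^jl/n,\qquad\theta_l=\lambda\nabla g(x_l).$$

We have $u_l=0$ unless $x_l$ is within $Cn^{-1/2}$ of $\operatorname{supp}h$. Let $I_j$ be the set of such $l$. It has $O(n^24^{-j})$ elements. For $G\subset\mathbb T^2$, define

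$$c_{v,l}[G]=2^j\int_G\hat u_l\,\overline{M_v}.$$

For short $v$, Parseval's identity gives $\langle u,w_{v,l}\rangle=c_{v,l}[G]+c_{v,l}[G^c]$. Finally, with $|\theta|$ the distance to $2\pi\mathbb Z^2$, let

$$\Psi(\theta)=n(1+\sqrt n|\theta|)^{-3},\qquad W_j(\theta)=4^jn^{-2}\sum_{l\in I_j}\Psi(\theta-\theta_l).$$

Note that $\int\Psi\le C$.

**Lemma 2.3.** *For a short node $v$ of depth $j$ and any measurable $G$,*

$$|c_{v,l}[G]|\le C\,2^jn^{-1}\int_G|M_v(\theta)|\,\Psi(\theta-\theta_l)\,d\theta. \tag{10}$$

*In particular,*

$$|c_{v,l}[G]|^2\le C\,4^jn^{-2}\sup_GP_v, \tag{11}$$

$$\sum_l|c_{v,l}[G]|^2\le C\int_GP_vW_j, \tag{12}$$

$$\sum_l|c_{v,l}[G]|\le C\,n2^{-j}\int_G|M_v|W_j. \tag{13}$$

*If the pattern is strictly curved, then $W_j\le C$ for large $n$. The constants depend on $g,h,B$ and the range of $\lambda$, but not on the library. Replacing $g$ by $g+y\cdot\Gamma$ multiplies the constant in (10) by at most $C(1+|y|)^3$.*

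*Proof.* We have $u_l(k)=n^{-1}e^{i\theta_l\cdot k}b(k/\sqrt n)$, where

$$b(t)=\chi(t)\,h(x_l+t/\sqrt n)\exp\Big(iN\big[g(x_l+t/\sqrt n)-\nabla g(x_l)\cdot t/\sqrt n\big]\Big).$$

Since $N/n$ is bounded, so are the derivatives of $b$ up to order three. For the perturbed phase they are $O((1+|y|)^3)$. Summing by parts three times gives $|\hat u_l(\theta)|\le Cn^{-1}\Psi(\theta-\theta_l)$, which proves (10). The bounds (11) and (13) follow directly, and (12) follows by Cauchy–Schwarz.

If $x$ lies in the square of side $2^j/n$ with corner $x_l$, then $\Psi(\theta-\theta_l)\le C\Psi(\theta-\lambda\nabla g(x))$. Hence $W_j(\theta)\le C\int_X\Psi(\theta-\lambda\nabla g(x))\,dx$. This is at most $C\int\Psi$, by the bounded density noted above. □

*Proof of Theorem 1.1.* Choose $B$, depending on $L$, so that all nodes of depth $j\le J/2+O(1)$ are short. Split the array of coefficients at depth $j$ as $a^{(j)}+b^{(j)}$, where

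$$a^{(j)}_{v,l}=c_{v,l}[G_v],\qquad b^{(j)}_{v,l}=c_{v,l}[G_v^c].$$

By (8), (9), (11) and (12), and because $H_-\le1$,

$$\|a^{(j)}\|_\infty^2\le Cn^{-1-H_-+\eta},\qquad\|b^{(j)}\|_2^2\le Cn^{-c}. \tag{14}$$

Any $K$ coefficients at these depths therefore have energy at most $CKn^{-1-H_-+\eta}+CJn^{-c}$. This tends to zero if $K\le N^{1+H_--2\eta}$, which proves the lower bound.

On $G_v$ we also have $|M_v|\le2^{jH_+}n^{\eta/2}P_v$. When $j=J/2+O(1)$, summing (13) over $v$ gives

$$\|a^{(j)}\|_1\le Cn^{(1+H_++\eta)/2}. \tag{15}$$

Keeping the $K$ largest entries of a sequence $a$ leaves an $\ell^2$ error of at most $\|a\|_1/\sqrt K$. A parabolic basis involves $O(1)$ depths, so the error tends to zero for $K\geq N^{1+H_++2\eta}$. Since $\eta$ is arbitrary, the theorem follows. □

### 2.4 Deeper Trees: Proof

An atom at a descendant of $v$ has the form $\sum_lz(l)w_{v,l}$, where $z$ is an atom of the library rooted at $v$. At each fixed depth, these sequences $z$ form an orthonormal basis of $\ell^2(\mathbb Z^2)$. The next lemma uses nothing else about them.

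**Lemma 2.4.** *Let $v$ be short, let $G\subset\mathbb T^2$ be measurable, and let $c(y)$ be the sequence $(c_{v,l}[G])_l$ for the phase $g+y\cdot\Gamma$. For every orthonormal basis $\mathcal Z$ of $\ell^2(\mathbb Z^2)$,*

$$\int_{|y|\le1}\|c(y)\|_2^2\,dy\le C\int_GP_v, \tag{16}$$

$$\int_{|y|\le1}\sum_{z\in\mathcal Z}|\langle c(y),z\rangle|^4\,dy\le\frac Cn\Big(\sup_GP_v\Big)\int_GP_v. \tag{17}$$

*No curvature is assumed. The constants do not depend on the library, on $G$, or on $\mathcal Z$.*

*Proof.* Let $\varpi\ge0$ be a Schwartz function on $\mathbb R^5$ that is at least one on the unit ball and has compactly supported Fourier transform. The frequency $\theta_l$ equals $\lambda(y_1,y_2)$ plus terms independent of $y_1,y_2$. Integrating in those two variables first, we obtain

$$\int\varpi(y)(1+|y|)^{12}\,W_j(\theta)\,dy\le C \tag{18}$$

uniformly in $\theta$. Together with (12), this proves (16).

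Divide the plane into squares $Q$ of side $n^{-1/2}$, and write

$$\langle c(y),z\rangle=\sum_QF_{Q}(y),\qquad F_Q(y)=\sum_{l:\,x_l\in Q}c_l(y)\overline{z(l)}.$$

Each $F_Q$ is a finite linear combination of exponentials $e^{iNy\cdot\Gamma(\xi)}$, with $\xi\in[0,1]^2$ within $Cn^{-1/2}$ of $Q$. Hence $\int\varpi F_{Q_1}F_{Q_2}\overline{F_{Q_3}F_{Q_4}}$ vanishes unless there are such points with

$$\Gamma(\xi_1)+\Gamma(\xi_2)=\Gamma(\xi_3)+\Gamma(\xi_4)+O(1/n).$$

Suppose this holds, and put $\zeta=\xi_1-\xi_2$ and $\zeta'=\xi_3-\xi_4$. The identity

$$\zeta^{\otimes2}=2(\xi_1^{\otimes2}+\xi_2^{\otimes2})-(\xi_1+\xi_2)^{\otimes2}$$

shows that $\zeta^{\otimes2}-\zeta'^{\otimes2}=O(1/n)$. This matrix is the symmetrized product of $\zeta-\zeta'$ and $\zeta+\zeta'$, so its Hilbert–Schmidt norm is at least $|\zeta-\zeta'||\zeta+\zeta'|/\sqrt2$. Thus $\zeta'=\pm\zeta+O(n^{-1/2})$. Since also $\xi_1+\xi_2=\xi_3+\xi_4+O(1/n)$, each pair $(Q_1,Q_2)$ interacts with only $O(1)$ pairs $(Q_3,Q_4)$. It follows that

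$$\int\varpi\,\Big|\sum_QF_Q\Big|^4\le C\int\varpi\,\Big(\sum_Q|F_Q|^2\Big)^2.$$

Each square contains $O(n4^{-j})$ of the points $x_l$. By Cauchy–Schwarz, (11) and $\|z\|_2=1$,

$$\sum_Q|F_Q|^2\le\max_Q\sum_{x_l\in Q}|c_l(y)|^2\le C(1+|y|)^6\,n^{-1}\sup_GP_v.$$

On the other hand, Parseval's identity and (12) give

$$\sum_{z\in\mathcal Z}\sum_Q|F_Q|^2=\|c(y)\|_2^2\le C(1+|y|)^6\int_GP_vW_j.$$

Multiplying the last two bounds and using (18) proves (17). □

*Proof of Theorem 1.2.* Let $j^*=\lceil J/2\rceil$. For $j\le j^*$, define $a^{(j)}$ and $b^{(j)}$ as before. For $j>j^*$, the coefficients at depth $j$ are obtained from those at depth $j^*$ by an orthonormal change of basis within each node. We apply that change to $a^{(j^*)}$ and $b^{(j^*)}$ separately, and call the results $a^{(j)}$ and $b^{(j)}$. In particular $\|b^{(j)}\|_2=\|b^{(j^*)}\|_2$.

(i) Take $H_-=H$ and $H_+=1$. At every depth,

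$$\int_{|y|\le1}\|a^{(j)}\|_4^4\,dy\le Cn^{-1-H+\eta},\qquad\int_{|y|\le1}\|b^{(j)}\|_2^2\,dy\le Cn^{-c}.$$

The first bound follows from (8), (11) and (16) when $j\le j^*$, and from (8) and (17) when $j>j^*$. The second follows from (9) and (16). By Cauchy–Schwarz, any $K$ coefficients have energy at most

$$2\Big(K\sum_{j\le J}\|a^{(j)}\|_4^4\Big)^{1/2}+2\sum_{j\le J}\|b^{(j)}\|_2^2.$$

For $K\le N^{1+H-2\eta}$, the integral of this expression in $y$ is $O(N^{-c'})$ for some $c'>0$. Markov's inequality concludes the proof, after renaming $\eta$.

(ii) Take $H_-=H_+=H$ and assume strict curvature. The upper bound is Theorem 1.1. For the lower bound, (14) controls every $b^{(j)}$, and controls $a^{(j)}$ for $j\leq j^*$. It therefore suffices to prove that $\|a^{(j^*+r)}\|_\infty^2\le Cn^{-1-H+3\eta}$ for $1\le r\le J-j^*$.

Write $j=j^*$, so that $r\le j$. Fix $v$ of depth $j$ and an atom $z$ of depth $r$. Let $\Lambda=I_j\cap\operatorname{supp}z$, which we may assume nonempty, and pick $l_0\in\Lambda$. Then $\#\Lambda\le C4^r$, and $|\theta_l-\theta_{l_0}|\le C2^{r-j}$ for $l\in\Lambda$. Hence

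$$\sum_{l\in\Lambda}\Psi(\theta-\theta_l)\le Cn\,(1+2^{j-r}|\theta-\theta_{l_0}|)^{-3}.$$

Within a large multiple of $2^{r-j}$ from $\theta_{l_0}$, this follows from $W_j\le C$. Farther away it follows by bounding each term.

Now write $v=v'v''$ with $|v''|=r$, so that $P_v(\theta)=P_{v'}(\theta)P_{v''}(2^{j-r}\theta)$. On $G_v$, the two sides of (8) give

$$|M_v|=\frac{P_v}{|M_v|}\le n^{3\eta/2}\,2^{-jH}\,4^{rH}\,P_{v''}(2^{j-r}\theta).$$

The last factor has integral $4^{-j}$ on each square of side $2\pi2^{r-j}$. Summing (10) over $l\in\Lambda$ and over these squares, we get

$$\sum_{l\in\Lambda}|a^{(j)}_{v,l}|\le C\,4^{rH}\,n^{(-1-H+3\eta)/2}.$$

By (5), $\|z\|_\infty\le C4^{-rH}$, and the required bound follows. □

## 3 The Choice of Filters

### 3.1 Filters of Fixed Length

**Lemma 3.1.** *For a filterbank of size $L$ and any $\theta_2$, there is an arc of values of $\theta_1$, of length $1/L$, on which $\max_ep_e(\theta)\le3/4$.*

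*Proof.* We may assume that $p_e(\theta_1,\theta_2)>3/4$ for some $e$ and $\theta_1$. By (2), $p_e(\theta_1+\pi,\theta_2)<1/4$, so $p_e=1/2$ somewhere in between. Bernstein's inequality for $p_e-1/2$ gives $|\partial_1p_e|\le L/2$. Within $1/(2L)$ of that point we thus have $1/4\le p_e\le3/4$, and every other $p_{e'}$ is at most $1-p_e\le3/4$. □

*Proof of Theorem 1.3.* On the arcs of Lemma 3.1, the entropy of $(p_e)$ is at least $\log_4(4/3)$. Hence $H_L\ge\log_4(4/3)/(2\pi L)>1/(31L)$.

For the upper bound, let $\nu=\lfloor(L+2)/4\rfloor$ and define

$$p(\theta)=\frac{\int_\theta^\pi\kappa(t)\sin t\,dt}{\int_0^\pi\kappa(t)\sin t\,dt},\qquad\kappa(t)=\left(\frac{\sin\nu(t-\pi/2)}{\sin(t-\pi/2)}\right)^4. \tag{19}$$

The kernel $\kappa$ is even and $\pi$-periodic. So $p$ is an even trigonometric polynomial of degree $4\nu-3\le L-1$, with $0\le p\le1$ and $p(\theta)+p(\theta+\pi)=1$. By the Fejér–Riesz theorem, $p=|\mu_0|^2$ for a polynomial $\mu_0$ of the same degree in $e^{-i\theta}$. Put $\mu_1(\theta)=e^{-i(4\nu-3)\theta}\,\overline{\mu_0(\theta+\pi)}$. The products $\mu_e(\theta_1)\mu_{e'}(\theta_2)$ form a filterbank of size $L$.

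The denominator of $p$ is at least $c\nu^3$, and $\kappa(t)\le C|t-\pi/2|^{-4}$ on $[0,\pi]$. Therefore

$$\min(p,1-p)\le C(1+\nu|\theta-\pi/2|)^{-3}\qquad\text{on }[0,\pi].$$

Since $\operatorname{ent}(p)\le C\min(p,1-p)^{1/2}$, integration gives $H\le C/\nu$. □

### 3.2 Filters of Growing Length

Here we cannot use Lemma 2.2, whose constants depend on $L$. Lemmas 2.3 and 2.4 remain available.

*Proof of Theorem 1.4.* (i) Let $j_0=\lfloor J/4\rfloor$, and let $s$ be the least integer with $2\pi2^{-s}\le1/(2L)$. Then $\mu:=j_02^{-s}\ge j_0/(8\pi L)$ tends to infinity.

Fix $\theta_2$. For each $i<j_0$, apply Lemma 3.1 to the filterbank of level $i$, with second coordinate $2^i\theta_2$. The resulting arc contains a dyadic arc $U_i$ of normalized measure $2^{-s}$. The event $2^i\theta_1\in U_i$ prescribes the binary digits $i+1,\dots,i+s$ of $\theta_1/2\pi$. Two such events are independent if $|i-i'|\ge s$, and otherwise have joint probability at most $2^{-s-|i-i'|}$. The number of events that occur thus has mean $\mu$ and variance at most $3\mu$.

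Each event that occurs contributes a factor of at most $3/4$ to every $P_v$ with $|v|\ge j_0$. By Chebyshev's inequality, the set

$$\Omega=\Big\{\theta:\max_{|v|=j_0}P_v(\theta)\le\delta\Big\},\qquad\delta=(3/4)^{\mu/2},$$

has a complement of measure at most $12/\mu$.

Cut the tree of the given basis at depth $\lfloor\log_2(\sqrt n/L)\rfloor$, which exceeds $j_0$ for large $N$. The leaves of the cut tree are short with $B=1$, and their $P_v$ sum to one. The given basis consists of an orthonormal basis within each of these leaves.

Leaves of depth less than $j_0$ are leaves of the original tree. By (11), their squared coefficients are $O(n^{-3/2})$. At the other leaves, apply (17) with $G=\Omega$ and (16) with $G=\Omega^c$. The mean energy of the $K$ largest coefficients is then at most

$$C\big(Kn^{-3/2}+(K\delta/n)^{1/2}+1/\mu\big).$$

This tends to zero for $K\le N\delta^{-1/2}$, since $\delta\to0$ and $\delta^{-1/2}\le n^{1/16}$. Finally, $\delta^{-1/2}\ge N^{c/L}$ for large $N$, with $c$ absolute.

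(ii) Use the full tree of depth $j=\lceil J/2\rceil$. At level $i<j$, place a filterbank of least entropy among those of size

$$L_i=\min\big(\lfloor\log_2N\rfloor,\ 1+(j-i)^2\big).$$

Since $\sum_i(L_i-1)2^i\le6\cdot2^j$, the leaves are short with $B=9$. By (7) and Theorem 1.3,

$$\int S_j=\sum_{i<j}H_{L_i}\le C.$$

For $0<\delta<1$, Markov's inequality now gives $\sum_{|v|=j}\int_{\{P_v<\delta\}}P_v\le C/\log(1/\delta)$. Assume strict curvature, and apply (12) on $\{P_v<\delta\}$ and (13) on its complement, where $|M_v|\le\delta^{-1/2}P_v$. The best $K$-term error is at most

$$C\big(\log(1/\delta)\big)^{-1/2}+C\big(n/(\delta K)\big)^{1/2}.$$

Choose $\delta$ small, and then $K$ a large multiple of $N$. □

### 3.3 Variations

*The continuous basis.* Start from a compactly supported orthonormal scaling function on the line, and let $(V_i)$ be the associated separable multiresolution analysis of $L^2(\mathbb R^2)$. Keep the scaling functions of $V_0$. For each $i\ge0$, split each of the three wavelet spaces in $V_{i+1}\ominus V_i$ a further $\lfloor i/2\rfloor$ times. The result is one orthonormal basis, independent of $N$, with the parabolic scaling of wave atoms.

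**Corollary 3.2.** *In this basis, approximating a curved pattern (1) with relative $L^2$ error $\epsilon\in(0,1)$ takes $N^{1+H+o(1)}$ terms, where $H>0$ is the entropy of the filterbank.*

*Proof.* Assume strict curvature. Fix a small $\delta>0$, and choose $n=2^J$ with $N/n\in[\delta/2,\delta]$. Let $\varphi$ be the 2D scaling function, normalized so that its integer translates sum to one. Since $|\nabla f|\le CN$,

$$\Big\|f-\sum_kf_N(k)\,n\varphi(n\cdot-k)\Big\|_2\le C\delta.$$

So up to an error $C\delta$ we may replace $f$ by $f_N$, identifying $V_J$ with $\ell^2(\mathbb Z^2)$. Every basis element either lies in $V_J$ or is orthogonal to it. Those in octave $i<J$ become digital atoms of depth $J-\lceil i/2\rceil$.

The space $V_{J-q}$ is a single node of depth $q$. By (12), the energy of $f_N$ there is at most $C_\delta4^{-q}$ for large $N$. Fix $q$ so that this is less than $\delta^2$. The remaining octaves have depth $J/2+O(1)$, so (14) and (15) apply to them. Hence $N^{1+H+2\eta}$ terms give an error of at most $C\delta+o(1)$, while any $N^{1+H-2\eta}$ coefficients have $\ell^2$ norm at most $C\delta+o(1)$. Both $\delta$ and $\eta$ are arbitrary. □

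*Dual trees.* Directional frames are often formed by recombining a few orthonormal trees [13]. Suppose that a bounded number of libraries is involved, that each frame element is a combination of boundedly many atoms with bounded weights, and that each atom is used boundedly often. Then the energy of $K$ frame coefficients is at most a constant times that of $O(K)$ atom coefficients. Theorem 1.2(i) therefore holds for such frames as well, with $H$ the least entropy used.

### 3.4 Related work

The closest earlier results concern the size of individual packets. Coifman, Meyer and Wickerhauser [2] showed that the $L^1$ norms of the Fourier transforms of wavelet packets are unbounded on average. Séré [14] estimated these norms in terms of the binary digits of the index. Fan [8] and Nielsen and Zhou [12] studied the growth of mean norms. Growth of such a norm can be caused by a part of the packet that carries almost no energy, so it does not by itself bound $K_\epsilon$ from below. We know of no earlier superlinear lower bound for wavelet packets on the model (1).

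The idea of repairing localization with filters whose length varies along the tree is due to Hess-Nielsen [10] and to Cohen and Séré [1]. Theorem 1.4(ii) adapts it to the present problem, and part (i) supplies the matching obstruction. Villemoes [15] avoids the filterbank altogether, and his construction underlies the wave atoms of [7].

Several of our tools are borrowed. Transfer operators are standard in the study of filters; see Conze and Raugi [4]. The sets (8) are typical sets in the sense of Shannon. The fourth-moment orthogonality in Lemma 2.4 is the argument of Fefferman [9] and Córdoba [5], applied to the surface $\Gamma$. Formula (19) is the classical integral formula for the Daubechies filters [6], with a Jackson kernel in place of a power of the sine. Entropy also appears in the best-basis algorithm [3], where it is a cost computed from the coefficients of the signal.

## 4 Examples

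*Haar filter.* Here $|\mu_0|^2=\cos^2(\theta/2)$. The Fourier series $\ln\cos^2(\theta/2)=-2\ln2+2\cos\theta-\cdots$ gives

$$H_{\rm Haar}=2-\frac1{\ln2}=0.557\ldots$$

*Daubechies filters.* For length $L$, the function $p=|\mu_0|^2$ is given by (19) with $\kappa=\sin^{L-2}$. As $L\to\infty$, $p(\pi/2-s/\sqrt L)$ converges to the Gaussian distribution function $\Phi(s)$, with uniform Gaussian tail bounds. By dominated convergence,

$$H\sim\frac1{\pi\sqrt L}\int_{\mathbb R}\operatorname{ent}(\Phi(s))\,ds.$$

To check (5), put $\tau=|\mu_0|+|\mu_1|\le\sqrt2$. By Cauchy–Schwarz,

$$\sum_{a=0}^3|\mu_e(\theta+a\pi/2)\,\mu_{e'}(2\theta+a\pi)|\le\big(\tau(\theta)^2+\tau(\theta+\pi/2)^2\big)^{1/2}.$$

One of $\theta$ and $\theta+\pi/2$ lies within $\pi/4$ of $\pi\mathbb Z$, where $\tau\to1$ uniformly. For large $L$ the sum is therefore at most $7/4$.

A 1D packet of depth $r$ is bounded by $2^{r/2}\int\prod_{i<r}|\mu_{e_i}(2^i\theta)|\,d\theta$, with normalized measure. Averaging over the shifts $a\pi/2$ removes the first two factors and gains $7/16$. Repeating this step bounds the packet by $C(7/8)^{r/2}$. In 2D we get $\|w_v\|_\infty\le C(7/8)^{|v|}$, and (5) holds for large $L$ because $H\to0$. The same argument applies to the filters of Section 3.1.

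*A resonant pattern.* Use the Haar pair in $x_1$ and the pair $(1,e^{-i\theta})/\sqrt2$ in $x_2$. This filterbank has entropy $H=(1+H_{\rm Haar})/2$, so its exponent is $1.778\ldots$ We claim that for the curved phase $g=x_1x_2$, the full tree of depth $J$ needs at most $N^{1+H_{\rm Haar}+o(1)}$ terms.

The atoms of depth $J$ are Walsh functions on single rows of the image. Approximate $h$ uniformly on $[0,1]^2$ by a trigonometric polynomial. This reduces the claim to boundedly many arrays whose row $k_2$ is $n^{-1}e^{i\theta k_1}$, $0\le k_1<n$, up to a unimodular factor. Here $\theta=(\pm\lambda k_2+2\pi a)/n$, with $a$ fixed.

The squared Walsh coefficients of such a row, once normalized, form a product distribution with entropy

$$E(\theta)=\sum_{i<J}\operatorname{ent}\big(\cos^2(2^{i-1}\theta)\big).$$

By Chebyshev's inequality, $2^{E(\theta)+\eta J}$ of them carry all but a fraction $o(1)$ of the energy of the row. By the ergodic theorem, $E/J\to H_{\rm Haar}$ in measure. The function $\operatorname{ent}(\cos^2(\theta/2))$ is Lipschitz, so $E$ varies by $O(1)$ on an arc of length $1/n$, and such an arc contains the frequencies of $O(1)$ rows. Hence all but $o(n)$ rows need at most $n^{H_{\rm Haar}+2\eta}$ terms, which proves the claim.

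## 5 Discussion

The frequency leakage of a filterbank has an exact price on curved oscillatory patterns. Each level of the tree multiplies the number of significant coefficients per location by about $4^H$, and the parabolic tree accumulates the factor $N^H$. For generic phases, further levels cannot recover this factor. This gives a quantitative justification for the decision in [7] to construct wave atoms in the Fourier domain.

Some questions remain. We do not know whether the conclusion of Theorem 1.2(ii) holds for the Haar filter or for short Daubechies filters; for those, our best-basis bound covers generic phases only. Theorem 1.4(i) is proved for level-dependent filters and a tree chosen in advance, and it would be interesting to remove either restriction. Finally, our arguments use orthogonality and translation invariance at each node. They do not address oversampled or space-varying filterbanks, which are natural candidates for a wave atom transform with short filters.
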